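# Optimal ultimate bounds for abnormal source identification in semilinear parabolic distributed parameter systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers can identify an abnormal spatio-temporal (S-T) source in a parabolic distributed parameter system (DPS) with an ultimately bounded error. We ask how small the bound can be made. The system is self-adjoint with a globally Lipschitz nonlinearity, and its finitely many sensors have bounded noise. The slow part of the source is $L$-Lipschitz in time, and the fast part is merely bounded. If an explicit resolution index $\varepsilon$ is at most $10^{-3}$, the best worst-case ultimate bound for the slow part, over all causal estimators, lies between $(1-6\varepsilon)\,2\sqrt{LN}$ and $(1+8\varepsilon^{1/3})\,2\sqrt{LN}$. Here $N$ is a static recovery radius of the sensors. An explicit inverse S-T model attains the upper bound. For point sensors on an interval, with constant coefficients and finitely many fixed slow modes, we find the sharp constant and an asymptotically optimal placement in the limit of many sensors and small noise. For a linear heat rod with a bounded source, we determine the optimal bound up to absolute constants for all parameter values.

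## I. Introduction

Heat conduction, diffusion and reaction in industrial plants are described by DPSs. A hot spot or a leak enters such a model as an unknown S-T source $f(z,t)$, which must be tracked online from finitely many sensors. The sensors also respond to the modes that are not being estimated, and this spillover limits the accuracy.

Feng and Li [1] designed an adaptive observer for the first $m$ modes of the source in a linear one-dimensional DPS without noise. Their main theorem shows that the errors are uniformly ultimately bounded (UUB). Besides a rate bound on the slow source, it assumes a rank condition, a spectral gap and a matrix inequality with an equality constraint. It also assumes that the fast output $y_f$ and its derivative $\dot y_f$ are bounded. The ultimate bound contains the peak norms of these two unmeasured signals, so it does not tell what a given sensor array can achieve. Sensor placement and nonlinear systems are left open in [1].

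Other results on source reconstruction fall into two groups:

- Fault and parameter observers for parabolic equations [2]–[5] come with sufficient conditions for the convergence or boundedness of a particular scheme.
- Algorithms based on nudging [6] recover the force in transport-diffusion and Navier–Stokes equations from exact low Fourier modes. The force must be band-limited [7], [8], or its high modes must be a known function of its low modes [9].

We are not aware of matching upper and lower bounds in either group. Such bounds do exist for two simpler problems. A scalar signal with second derivative at most $L$, measured with noise at most $N$, can be differentiated causally with error $2\sqrt{LN}$ and no better. This is a form of Landau's inequality; see Seeber and Haimovich [10], and [11] for higher orders. Optimal recovery of a static function from noisy data in Hilbert space was solved by Melkman and Micchelli [12]; see also [13].

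We use both results, but they cannot simply be composed. Static recovery needs a bound on $\|\mathcal Ax(t)\|$, where $\mathcal A$ is the spatial operator, and a bounded source does not provide one. Conversely, spillover is generated by the equation and is not an arbitrary noise. Resolving these two points gives the following improvements of [1]:

- For sufficiently resolving sensors, we obtain an ultimate bound that depends only on known data and is optimal up to a factor $1+O(\varepsilon^{1/3})$ (Theorems 1 and 2). Noise, instability and globally Lipschitz nonlinearities are allowed. No matrix inequality, spectral gap or hypothesis on $y_f$ or $\dot y_f$ is needed.
- For linear systems of the type in [1], at any resolution, the rank condition is necessary and sufficient for a finite bound (Proposition 1).
- On an interval, we solve the sensor placement problem asymptotically (Theorem 3). For the rod of [1], we find the optimal order for all parameter values (Theorem 4).

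Section II states the problem and Section III constructs the inverse S-T model. Section IV contains the analysis, Section V treats the rod, and Section VI concludes.

## II. Preliminaries and problem statement

### A. System description

In a real Hilbert space $\mathcal H$, consider
$$
\dot x=\mathcal Ax+g(x)+b(t)+f(t),\qquad y=\mathcal Cx+\nu,\qquad x(0)=x_0. \tag{1}
$$
The following hypotheses are in force throughout.

- $\mathcal A$ is self-adjoint with compact resolvent. It has orthonormal eigenfunctions $\phi_j$, eigenvalues $0\ge\lambda_1\ge\lambda_2\ge\cdots$, domain $\mathcal D(\mathcal A)$ and form domain $\mathcal V$.
- $g:\mathcal H\to\mathcal H$ is known and $\ell$-Lipschitz, with $g(0)=0$.
- $\mathcal C:\mathcal D(\mathcal A)\to\mathbb R^n$ is linear and bounded in the graph norm. The space $\mathbb R^n$ carries an inner-product norm $|\cdot|$.
- The known input $b$ and the unknown source $f$ are locally square integrable, the noise $\nu$ is measurable, and $x_0\in\mathcal V$.

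Solutions are strong: they lie in $H^1_{\rm loc}(\mathcal H)\cap L^2_{\rm loc}(\mathcal D(\mathcal A))$, and hence are continuous in $\mathcal V$.

The model of [1] takes this form after its boundary data are subtracted and the state is multiplied by an exponential that removes the convection. This amounts to using the norm in which its eigenfunctions are orthogonal. An unstable reaction term is placed in $g$. Distributed sensors are admissible, and so are point sensors for the Laplacian on smooth bounded domains of dimension at most three.

### B. Problem statement

Let $P$ be the orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_m\}$. Put $\mu=|\lambda_m|$, $f_s=Pf$ and $f_f=f-f_s$. Given $L,M>0$ and $\delta\ge0$, the source and noise are *admissible* if
$$
\|f_s(t)-f_s(t')\|\le L|t-t'|,\qquad \|f_f(t)\|\le M,\qquad |\nu(t)|\le\delta\qquad(t,t'\ge0). \tag{2}
$$
A *causal estimator* is any map that assigns $\hat f_s(t)$ to the restrictions of $y$ and $b$ to $[0,t]$. Define
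$$
\rho^*=\inf_{\text{causal estimators}}\ \sup_{x_0,\ b,\ \text{admissible }f,\nu}\ \limsup_{t\to\infty}\|\hat f_s(t)-f_s(t)\|. \tag{3}
$$
Let $\rho^\circ\le\rho^*$ be the same quantity under the extra restriction $\|f(t)\|\le M$. This smaller class of sources corresponds to Assumptions 2 and 3 of [1]. The problem is:

> Determine $\rho^*$ and $\rho^\circ$, construct an inverse S-T model that approaches them, and place the sensors so as to minimize them.

## III. Inverse S-T model design for optimal source identification

The design starts from the static profiles that the sensors cannot distinguish from zero:
$$
\mathcal U=\{v\in\mathcal D(\mathcal A):\|\mathcal Av\|\le M,\ |\mathcal Cv|\le\delta\},\qquad
N=\sup_{v\in\mathcal U}\|Pv\|,\qquad R=\sup_{v\in\mathcal U}\|v\|. \tag{4}
$$
For these radii, and more generally for any numbers $0<N\le R$, set
$$
\tau=2\sqrt{N/L},\qquad \rho_0=2\sqrt{LN},\qquad
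\varepsilon=\varepsilon(N,R)=\max\Big\{\frac{R}{M\tau},\ \mu\tau,\ \frac{\ell\tau R}{N}\Big\}. \tag{5}
$$
Lemma 1 below supplies linear gains $K:\mathbb R^n\to P\mathcal H$ and $S:\mathbb R^n\to\mathcal H$ such that, for $v\in\mathcal D(\mathcal A)$ and $|\nu|\le\delta$,
$$
\begin{aligned}
\|Pv-K(\mathcal Cv+\nu)\|&\le (N/M)\max\{M,\|\mathcal Av\|\},\\
\|v-S(\mathcal Cv+\nu)\|&\le (R/M)\max\{M,\|\mathcal Av\|\}.
\end{aligned} \tag{6}
$$
When $\varepsilon\le10^{-3}$, choose
$$
\theta\in[\varepsilon^{1/3},1/10],\qquad \beta=\theta M/R,\qquad \sigma=1/(\theta\beta),\qquad T=\sigma+\tau. \tag{7}
$$
Write $[w]_r(t)=r^{-1}\int_{t-r}^tw$ and $D_rw(t)=r^{-1}(w(t)-w(t-r))$. The **adaptive state observer** is
$$
\dot{\hat x}=\mathcal A\hat x+g(\hat x)+b+\hat f_s+\beta S(y-\mathcal C\hat x),\qquad \hat x(0)=0. \tag{8}
$$
The **source estimation algorithm** sets $\hat f_s=0$ for $t<T$, and for $t\ge T$ it sets
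$$
\hat f_s=D_\tau q-[\mathcal Aq]_\tau-\big[[P(g(\hat x)+b)]_\sigma\big]_\tau,\qquad
q=[P\hat x+K(y-\mathcal C\hat x)]_\sigma. \tag{9}
$$

*Remark 1.* The injection in (8) is of nudging type [6], and the step $\tau$ is that of [10, Theorem 4.1]. They are joined through the time scales $R/M$, $1/\beta$, $\sigma$, $\tau$, each at most $\theta$ times the next. After averaging over $\sigma$, the observer error nearly solves a static equation with right-hand side of norm at most $M$. The gain $K$ then corrects the slow state with error close to $N$.

*Remark 2.* The model uses no derivative of the measurement. Unlike the finite-dimensional observer of [1], it integrates a copy of the PDE, stores a window of length $T$, and requires $L$, $M$ and $\delta$.

## IV. Theoretical analysis

### A. The optimal ultimate bound

We use two assumptions on the sensors and two lemmas, which are proved in the Appendix.

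**Assumption 1.** $N>0$ and $R<\infty$.

**Assumption 2.** $\varepsilon(N,R)\le10^{-3}$.

*Remark 3.* For $n$ equally spaced point sensors on an interval, the proof of Theorem 3 gives $\varepsilon=O(\sqrt{\delta+n^{-2}})$. Both assumptions then hold for large $n$ and small $\delta$. The threshold $10^{-3}$ has not been optimized.

**Lemma 1** ([12])**.** *Under Assumption 1, there are linear gains satisfying (6).*

**Lemma 2.** *Under Assumptions 1 and 2, the model (8)–(9) has a unique global strong solution, which depends causally on $y$ and $b$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every admissible source and noise and all $t\ge0$, the errors $e_f=\hat f_s-f_s$ and $e_x=x-\hat x$ satisfy*
$$
\begin{aligned}
\|e_f(t)\|&\le(1+8\theta)\,2\sqrt{LN}+c_0\,2^{-\lfloor t/T\rfloor},\\
\|e_x(t)\|&\le 3R/\theta+(8c_0/\beta)\,2^{-\lfloor t/T\rfloor},
\end{aligned} \tag{10}
$$
*where $c_0=\|f_s(0)\|+LT+\sqrt\beta\,\|(\beta-\mathcal A)^{1/2}x_0\|$. The same holds if $N$ and $R$ are replaced, in the design, the assumptions and (10), by any upper bounds $0<N'\le R'<\infty$ for them.*

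**Proof.** We use only (5)–(9) and $N\le R$, which accounts for the last sentence. From (5) and (7),
$$
\sigma\le\theta\tau,\qquad \rho_0=L\tau=\frac{4N}{\tau}\le4\theta^3M,\qquad
\frac\ell\beta\le\frac{\theta^2\rho_0}{4M}\le\theta. \tag{11}
$$
Put $B=\beta-\mathcal A$. Since $\mathcal A\le0$, we have $\|\mathcal Av\|\le\|Bv\|$ and $\beta^2\|v\|^2\le\beta\langle Bv,v\rangle\le\|Bv\|^2$. With $\tilde g=g(x)-g(\hat x)$, the error dynamics are
$$
\dot e_x+Be_x=f_f-e_f+\tilde g+\beta\big(e_x-S(\mathcal Ce_x+\nu)\big). \tag{12}
$$

*Step 1: Lyapunov estimate.* Let $U=\sqrt\beta\,\|B^{1/2}e_x\|$, $X=\|Be_x\|$ and $F=M+\|e_f\|$. Then $\beta\|e_x\|\le U\le X$. By (11), $\|\tilde g\|\le\theta X$. By (6), the last term of (12) has norm at most $\theta(F+X)$. Pairing (12) with $2Be_x$ gives, almost everywhere,
$$
\beta^{-1}\tfrac{d}{dt}U^2\le-2(1-2\theta)X^2+2(1+\theta)XF\le-X^2+4F^2\le-U^2+4F^2 .
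$$
Hence
$$
U(t)\le\exp\big(-\beta(t-s)/2\big)\,U(s)+2\sup_{[s,t]}F\qquad(0\le s\le t). \tag{13}
$$

*Step 2: The averaged error.* Fix $t\ge T$, and let a bar denote the supremum over $[t-T,t]$. At each time in $[t-\tau,t]$, averaging (12) gives
$$
B[e_x]_\sigma=-D_\sigma e_x+[f_f-e_f+\tilde g]_\sigma+\beta\big([e_x]_\sigma-S(\mathcal C[e_x]_\sigma+[\nu]_\sigma)\big).
$$
Here $\|D_\sigma e_x\|\le2\bar U/(\beta\sigma)=2\theta\bar U$, $\|\tilde g\|\le\theta\bar U$ and $|[\nu]_\sigma|\le\delta$. By (6), the number $Y=\max\{M,\|B[e_x]_\sigma\|\}$ therefore satisfies $Y\le\bar F+3\theta\bar U+\theta Y$. Let
$$
d=q-[Px]_\sigma=K(\mathcal C[e_x]_\sigma+[\nu]_\sigma)-P[e_x]_\sigma .
$$
The first inequality in (6) yields
$$
\|d\|\le\frac NM\cdot\frac{\bar F+3\theta\bar U}{1-\theta}\quad\text{on }[t-\tau,t]. \tag{14}
$$

*Step 3: The source error.* Apply $P$ and both averages to (1), and compare with (9). This gives
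$$
e_f=\big([[f_s]_\sigma]_\tau-f_s\big)+D_\tau d-[\mathcal Ad]_\tau+[[P\tilde g]_\sigma]_\tau .
$$
Since $d$ takes values in $P\mathcal H$, we have $\|\mathcal Ad\|\le\mu\|d\|$. Using (2), (14), (11) and $(1+\theta^3/2)/(1-\theta)\le1+2\theta$, we obtain
$$
\begin{aligned}
\|e_f(t)\|&\le\frac{L(\sigma+\tau)}2+\frac{(2+\mu\tau)N}{\tau M}\cdot\frac{\bar F+3\theta\bar U}{1-\theta}+\frac\ell\beta\bar U\\
&\le\frac{\rho_0}2\Big(1+\theta+(1+2\theta)\frac{\bar F}M+4\theta\frac{\bar U}M\Big).
\end{aligned} \tag{15}
$$

*Step 4: Closing the loop.* Put $\rho=(1+8\theta)\rho_0$, so that $\rho\le1.8\rho_0\le M/100$. The function
$$
E=\max\{0,\ \|e_f\|-\rho,\ (U-3M)/8\}
$$
is locally bounded, and $\bar F\le M+\rho+\bar E$ and $\bar U\le3M+8\bar E$. By (15) and (11),
$$
\|e_f(t)\|\le(1+7.5\theta)\rho_0+2.4\theta^3(\rho+\bar E)+64\theta^4\bar E\le\rho+\bar E/2 .
$$
By (13) and $\beta T\ge1/\theta\ge10$,
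$$
U(t)\le\exp(-5)(3M+8\bar E)+2(M+\rho+\bar E)\le3M+4\bar E .
$$
Thus $E(t)\le\bar E/2$ for every $t\ge T$.

Let $E_k$ be the supremum of $E$ on $[kT,(k+1)T)$. For $k\ge1$ we have $E_k\le\frac12\max\{E_{k-1},E_k\}$, so $E_k\le E_{k-1}/2$. On $[0,T)$ we have $\|e_f\|\le\|f_s(0)\|+LT$, and (13) then gives $E_0\le c_0$. Together with $\|e_x\|\le U/\beta$, this proves (10). ∎

The next theorem shows that the leading constant cannot be lowered. Its time profile extends the parabolic arcs of [10, Proposition 3.1]. The additional task is to hide these arcs in the fast modes while respecting the equation and the bound on the source.

**Theorem 2.** *For every $v\in\mathcal U$ with $Pv\ne0$,*
$$
\rho^\circ\ge2\sqrt{L\|Pv\|}\,\Big(1-6\,\varepsilon\big(\|Pv\|,\|v\|\big)\Big). \tag{16}
$$

**Proof.** In this proof $N=\|Pv\|$ and $R=\|v\|$, and $\tau,\rho_0,\varepsilon$ are given by (5). We may assume $\varepsilon<1/6$. Put $\alpha=1/(1+5\varepsilon)$.

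Define $\psi\in C^1[0,5]$ by $\psi(0)=\psi'(0)=0$ and
$$
\psi''=-4,\ 4,\ -4,\ -3,\ 3\quad\text{on}\quad(0,\tfrac12),\ (\tfrac12,2),\ (2,3),\ (3,4),\ (4,5),
$$
respectively. Then $-1\le\psi\le3$, $|\psi'|\le4$ and $\psi(5)=\psi'(5)=0$. Moreover $\psi\le1$ on $[0,2]$, with $\psi(2)=1$ and $\psi'(2)=4$.

Take signs $s_k=\pm1$ for $k\ge0$. On $[5k\tau,5(k+1)\tau]$, with $\psi=\psi(t/\tau-5k)$, set
$$
x=s_k\alpha\big(\min\{\psi,1\}\,v+(\psi-1)_+Pv\big),\qquad \nu=-s_k\alpha\min\{\psi,1\}\,\mathcal Cv .
$$
Let $b=0$ and $f=\dot x-\mathcal Ax-g(x)$, using right derivatives at corners. Then (1) holds and $|\nu|\le\delta$.

The slow part of $x$ is $s_k\alpha\psi Pv$, and its fast part is $s_k\alpha\min\{\psi,1\}(v-Pv)$. Hence $\|x\|\le3\alpha R$ and $\|\dot x\|\le4\alpha R/\tau$. Both $\mu N$ and $\ell R$ are at most $\varepsilon^2M$, so
$$
\|f\|\le\alpha\big(4R/\tau+M+2\mu N+3\ell R\big)\le\alpha M(1+4\varepsilon+5\varepsilon^2)\le M .
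$$
The slow source $f_s=s_k\alpha(\psi'/\tau-\psi\mathcal A)Pv-Pg(x)$ is continuous on $[0,\infty)$. Its Lipschitz constant is at most
$$
\alpha\big(4N/\tau^2+4\mu N/\tau+4\ell R/\tau\big)\le\alpha L(1+2\varepsilon)\le L .
$$
Thus every sign sequence is admissible.

The output $y=s_k\alpha(\psi-1)_+\mathcal CPv$ vanishes on $[5k\tau,t_k]$, where $t_k=(5k+2)\tau$. A causal estimate at $t_k$ therefore depends only on $s_0,\dots,s_{k-1}$. Since $\mathcal A\le0$, the two values of $f_s(t_k)$ for $s_k=\pm1$ differ in norm by at least
$$
2\alpha(4N/\tau-\ell R)\ge2\alpha\rho_0(1-\varepsilon/4)\ge2\rho_0(1-6\varepsilon).
$$
Choose the signs inductively so that $f_s(t_k)$ is the value farther from the estimate. The error is then at least $\rho_0(1-6\varepsilon)$ at every $t_k$. ∎

**Corollary 1.** *Under Assumptions 1 and 2,*
$$
(1-6\varepsilon)\,2\sqrt{LN}\ \le\ \rho^\circ\ \le\ \rho^*\ \le\ (1+8\varepsilon^{1/3})\,2\sqrt{LN}. \tag{17}
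$$

**Proof.** Take $\theta=\varepsilon^{1/3}$ in Theorem 1. In Theorem 2, let $\|Pv\|\to N$ and use $\|v\|\le R$. The function $\varepsilon(\cdot,\cdot)$ is continuous, and it is nondecreasing in its second argument. ∎

*Remark 4.* The trajectories in Theorem 2 have bounded $y_f=\mathcal C(x-Px)$ and $\dot y_f$. Hence, for $\delta=0$, the lower bound also applies to the observer of [1] under that paper's assumptions. Optimality is meant in the worst case, and individual sources may allow smaller errors. For the whole source, $\|\hat f_s-f\|^2=\|e_f\|^2+\|f_f\|^2$, so (17) measures the excess over ideal modal truncation.

*Remark 5.* For $v\in\mathcal U$, the constant states $\pm v/(1+\varepsilon^2)$ arise from admissible data with $y=0$. No ultimate bound on the state error can therefore be below $R/(1+\varepsilon^2)$. With $\theta=1/10$, both bounds in (10) are optimal up to absolute constants.

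For linear systems with few sensors, Assumption 2 may fail. The UUB property itself is then settled by an elementary argument.

**Proposition 1.** *Let $g=0$ and $\lambda_{m+1}<0$, and allow $\lambda_1,\dots,\lambda_m$ to have any sign. Let $\mathcal C$ be bounded on $\mathcal V$, as are the sensors in [1]. Then $\rho^*<\infty$ if and only if $\mathcal C$ is injective on $P\mathcal H$.*

**Proof.** Suppose $0\ne v\in P\mathcal H$ and $\mathcal Cv=0$. Take $x=\pm kv$ if $\mathcal Av\ne0$, and $x=\pm ktv$ otherwise. These states give $y=0$ with opposite constant slow sources, whose size is unbounded in $k$. So $\rho^*=\infty$.

Conversely, let $K_0:\mathbb R^n\to P\mathcal H$ be a left inverse of $\mathcal C|_{P\mathcal H}$. Subtracting the known response to $b$, we may take $b=0$. For $x_f=x-Px$, the energy $V=\|(-\mathcal A)^{1/2}x_f\|^2$ satisfies
$$
\dot V\le-\|\mathcal Ax_f\|^2+M^2\le-|\lambda_{m+1}|V+M^2 .
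$$
Hence $q=K_0y$ satisfies $\limsup\|q-Px\|\le N_0$ for a constant $N_0$ independent of the trajectory. For any $r>0$, the estimate $D_rq-[\mathcal Aq]_r$ has ultimate error at most $Lr/2+(2/r+\|\mathcal AP\|)N_0$. ∎

### B. Optimal sensor placement

Let $\mathcal H=L^2(0,\pi)$ and $\mathcal A=a_2\partial_z^2+a_3\le0$, with constants $a_2>0$ and $a_3$ and a homogeneous Dirichlet, Neumann or Robin condition at each end. The nonlinearity $g$ is as in Section II. For a set $Z$ of $n$ points $z_i\in[0,\pi]$, let $\mathcal Cv=(v(z_i))_i$. Noise is measured in the discrete $L^2$ norm $|\nu|^2=\sum_iw_i\nu_i^2$, where $w_i$ is the length of the part of $[0,\pi]$ nearest to $z_i$.

For a continuous probability density $p>0$ on $[0,\pi]$, the *$p$-design* is defined by $\int_0^{z_i}p=(i-1)/(n-1)$. With $\boldsymbol\phi=(\phi_1,\dots,\phi_m)^T$, put
$$
J(p)=\lambda_{\max}\Big(\int_0^\pi\frac{\boldsymbol\phi\boldsymbol\phi^T}{p^4}\Big),\qquad
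J_*=\max_{W\succeq0,\ \operatorname{tr}W=1}\Big(\int_0^\pi(\boldsymbol\phi^TW\boldsymbol\phi)^{1/5}\Big)^5,
$$
$$
\Delta(J)=\delta+\frac{M}{a_2n^2}\sqrt{\frac J{720}} .
$$

**Theorem 3.** *Fix $\mathcal A,g,m,L,M$, and let $n\to\infty$ and $\delta\to0$ at any relative rate.*

*(a) For the $p$-design, $\rho^\circ$ and $\rho^*$ are both $(1+o(1))\,2\sqrt{L\Delta(J(p))}$.*

*(b) Over all placements, $\inf_Z\rho^\circ$ and $\inf_Z\rho^*$ are both $(1+o(1))\,2\sqrt{L\Delta(J_*)}$.*

*(c) For $\gamma>0$, let $W_\gamma$ maximize $\int(\boldsymbol\phi^TW\boldsymbol\phi+\gamma)^{1/5}$ over $W\succeq0$ with $\operatorname{tr}W=1$. The densities $p_\gamma\propto(\boldsymbol\phi^TW_\gamma\boldsymbol\phi+\gamma)^{1/5}$ satisfy $J(p_\gamma)\to J_*$ as $\gamma\to0$.*

For a single weighted integral, quantile designs, the constant $720$ and the corresponding optimal density are classical [14], [15]. The proof adapts that analysis to $m$ modes and noise.

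**Proof.** Write $\Lambda=\delta+M/n^2$. Consider a partition of $[0,\pi]$ into cells $I_i$ with lengths $h_i=O(1/n)$ and midpoints $\zeta_i$, and with no sensor in the interior of a cell. Let $\chi_i=s^2(h_i-s)^2/24$ on $I_i$, where $s$ is the distance from the left end, and $\chi_i=0$ elsewhere. Then
$$
\chi_i\in\mathcal D(\mathcal A),\qquad \mathcal C\chi_i=0,\qquad \int\chi_i=\|\chi_i''\|^2=h_i^5/720 . \tag{18}
$$
Define $\kappa\ge0$ by
$$
720\,\kappa^2=\lambda_{\max}\Big(\sum_ih_i^5\boldsymbol\phi(\zeta_i)\boldsymbol\phi(\zeta_i)^T\Big).
$$
For the partition formed by a $p$-design, $h_i=(1+o(1))/(np(\zeta_i))$ uniformly in $i$. In that case $720n^4\kappa^2\to J(p)$.

*Step 1: Lower bound.* Suppose $n^2\kappa$ is bounded away from zero. Let $\xi$ be a unit top eigenvector of the matrix above, and put $\varphi=\xi^T\boldsymbol\phi$ and $v_0=\sum_i\varphi(\zeta_i)\chi_i$. By (18),
$$
\|v_0''\|=\kappa,\qquad \|v_0\|=O(n^{-4}),\qquad \langle v_0,\varphi\rangle=\kappa^2+O(n^{-5}).
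$$
Hence $v=Mv_0/(a_2\kappa)+\delta\varphi$ satisfies
$$
\|v\|=O(\Lambda),\qquad \|\mathcal Av\|\le M+O(\Lambda),\qquad \|Pv\|\ge(1-o(1))(\delta+M\kappa/a_2).
$$
Let $h_Z$ be the length of the longest sensor-free open subinterval. Since $|\mathcal C\varphi|$ is the $L^2$ norm of the nearest-neighbour interpolant of $\varphi$, we have $|\mathcal Cv|\le\delta(1+c_1h_Z)$, where $c_1$ depends only on $\boldsymbol\phi$.

Rescale $v$ into $\mathcal U$ and apply Theorem 2, in which $\varepsilon=O(\sqrt\Lambda)$. This gives
$$
\rho^\circ\ge(1-o(1))(1+c_1h_Z)^{-1/2}\,2\sqrt{L(\delta+M\kappa/a_2)}. \tag{19}
$$
For a $p$-design $h_Z\to0$, which proves the lower bound in (a).

*Step 2: Upper bound.* Take a $p$-design and $v\in\mathcal U$. Let $\mathcal Iv$ be the piecewise linear interpolant at the sensors, and let $h=\max h_i$. Convexity and the Dirichlet eigenvalue bound on each cell give
$$
\|\mathcal Iv\|\le|\mathcal Cv|\le\delta,\qquad \|v-\mathcal Iv\|\le(h/\pi)^2\|v''\|. \tag{20}
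$$
Also $a_2\|v''\|\le M+|a_3|\|v\|$. Hence $R=O(\Lambda)$ and $\|v''\|\le(1+o(1))M/a_2$, uniformly on $\mathcal U$.

The trapezoidal error formula reads $\int_{I_i}(v-\mathcal Iv)=\int_{I_i}(\chi_i''-h_i^2/12)v''$. For any unit $\varphi\in P\mathcal H$, it follows that
$$
\langle v,\varphi\rangle=\langle\mathcal Iv,\varphi\rangle+\sum_i\varphi(\zeta_i)\langle\chi_i'',v''\rangle-\frac1{12}\sum_i\varphi(\zeta_i)h_i^2\int_{I_i}v''+O(n^{-3}).
$$
The first term is at most $\delta$, and the second is at most $\kappa\|v''\|$. The sum in the third equals $n^{-2}(\langle\varphi p^{-2},v''\rangle+o(1))$.

This inner product tends to zero uniformly. Indeed, $\|v''\|$ is bounded, each $\phi_jp^{-2}$ can be approximated in $L^2$ by functions $w\in C_c^\infty(0,\pi)$, and $|\langle w,v''\rangle|\le\|w''\|R\to0$. Therefore $N\le(1+o(1))\Delta(J(p))$. Theorem 1, applied with these upper bounds on $N$ and $R$ and with $\varepsilon=O(\sqrt\Lambda)$, completes (a).

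*Step 3: Arbitrary placements.* Fix $\gamma\in(0,1)$ and first suppose $h_Z\le\gamma$. Use the partition generated by $Z$ and a uniform grid with $\lceil\gamma n\rceil$ cells. It has $n'\le(1+\gamma)n+1$ cells, each of length at most $\pi/(\gamma n)$. Let $W$ attain $J_*$ and put $\omega=\boldsymbol\phi^TW\boldsymbol\phi$. Hölder's inequality and the convergence of Riemann sums give, uniformly in $Z$,
$$
720\kappa^2\ge\sum_i\omega(\zeta_i)h_i^5\ge\frac{\big(\sum_i\omega(\zeta_i)^{1/5}h_i\big)^5}{n'^4}\ge\frac{(1-o(1))J_*}{(1+\gamma)^4n^4}.
$$
By (19),
$$
\rho^\circ\ge(1-o(1))(1+c_1\gamma)^{-1/2}(1+\gamma)^{-1}\,2\sqrt{L\Delta(J_*)} .
$$

Now suppose $h_Z>\gamma$. Then $Z$ misses the interior of a cell of a fixed partition of mesh at most $\gamma/2$. In each such cell fix $w\in C_c^\infty$ with $Pw\ne0$, which is possible because $\phi_1$ has isolated zeros. For small $\Lambda$, the profile $v=\Delta(J_*)w/\|Pw\|$ lies in $\mathcal U$. Theorem 2 then gives $\rho^\circ\ge(1-o(1))\,2\sqrt{L\Delta(J_*)}$. Letting $\gamma\to0$ proves the lower bound in (b).

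*Step 4: The optimal density.* Put $\omega=\boldsymbol\phi^TW_\gamma\boldsymbol\phi$ and $Q=\int(\omega+\gamma)^{1/5}$. Let $\xi$ be a unit vector. Optimality of $W_\gamma$ along the segment towards $\xi\xi^T$ gives
$$
\int(\omega+\gamma)^{-4/5}(\xi^T\boldsymbol\phi)^2\le\int(\omega+\gamma)^{-4/5}\omega\le Q .
$$
Hence $J(p_\gamma)\le Q^5\le(J_*^{1/5}+\pi\gamma^{1/5})^5$. On the other hand, $J(p)\ge J_*$ for every $p$, by (a) and Step 3 with $\delta=0$. This proves (c), and (a) then gives the upper bound in (b). ∎

## V. Application to a heat rod

The rod simulated in [1] has $\mathcal A=\partial_z^2-2$ on $[0,\pi]$ with Dirichlet conditions, $g=0$ and $\phi_j=\sqrt{2/\pi}\sin jz$. We treat it analytically, with the sensors and noise norm of Section IV-B.

For $\delta=0$, Theorem 3 gives $\rho^*\sim2(J/720)^{1/4}\sqrt{LM}/n$, with the following constants.

| Placement | Modes | $J$ | $2(J/720)^{1/4}$ |
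|---|---|---|---|
| Equal spacing | any fixed $m$ | $\pi^4$ | $\approx1.213$ |
| Optimal (limiting density $\propto\sin^{2/5}z$) | $m=1$ | $\frac2\pi\big(\int_0^\pi\sin^{2/5}z\,dz\big)^5$ | $\approx1.087$ |

Equal spacing is asymptotically suboptimal for every fixed $m$. Indeed, Hölder's inequality gives $J_*\le\pi^4$, with equality only if some $\boldsymbol\phi^TW\boldsymbol\phi$ is constant. The boundary conditions exclude this.

The next result needs no limit and no resolution assumption.

**Theorem 4.** *For the rod, let $m\ge1$, $n\ge2$, $L,M>0$ and $\delta\ge0$ be arbitrary, and put*
$$
\Lambda=\delta+M/n^2,\qquad \Phi=\min\{M,\ \sqrt{L\Lambda}+m^2\Lambda\}.
$$
*There are absolute constants $c,C>0$ such that $\rho^\circ\ge c\Phi$ for every placement, and $\rho^\circ\le C\Phi$ for $z_i=(i-1)\pi/(n-1)$.*

**Proof.** The letters $c,C$ denote positive absolute constants that may change. Note that $\mu=m^2+2\le3m^2$.

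*Upper bound.* Since $\|v''\|\le\|\mathcal Av\|$, (20) gives $N\le R\le4\Lambda$. Use $N'=R'=4\Lambda$, and enlarge $L$ to $L'=\max\{L,(4000\mu)^2\Lambda\}$. Then $\mu\tau\le10^{-3}$ and $R'/(M\tau)=\sqrt{L'\Lambda}/M$.

If the last ratio is at most $10^{-3}$, Theorem 1 gives $\rho^\circ\le8\sqrt{L'\Lambda}$. Otherwise $M\le10^3\sqrt{L'\Lambda}$. The zero estimator always gives $\rho^\circ\le M$, so $\rho^\circ\le C\Phi$ in both cases.

*Lower bound.* We first show that for every $0<\eta\le\eta_0=\min\{\Lambda,M/m^2\}$ there is $v\in\mathcal U$ with
$$
\|v\|\le\eta,\qquad \langle v,\phi_m\rangle\ge c\eta. \tag{21}
$$
If $\delta\ge M/n^2$, take $v=\eta\phi_m/3$ and use $|\mathcal C\phi_m|\le\sqrt2$ and $\eta\le2\delta$.

Otherwise divide $[0,\pi]$ into $k$ equal cells, where $k$ is the least multiple of $4m$ with $k\ge4n$. Then $k^2\eta\le32(n^2+m^2)\eta\le96M$. On half of the cells $|\sin mz|\ge2^{-1/2}$, and at least $k/4$ of these have no sensor in their interior. Let $v_0=k^4\sum\pm\chi_i$ over those cells, with the sign of $\sin mz$. By (18), $\mathcal Cv_0=0$ and $\langle v_0,\phi_m\rangle\ge c$. Also $\|v_0\|\le C$ and $\|\mathcal Av_0\|\le Ck^2$. A small absolute multiple of $\eta v_0$ therefore lies in $\mathcal U$ and satisfies (21).

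Take $\eta=\eta_0$. The constant states $\pm v$, with $f=\mp\mathcal Av$ and $\nu=\mp\mathcal Cv$, both give $y=0$. Hence
$$
\rho^\circ\ge\|P\mathcal Av\|\ge c\min\{m^2\Lambda,M\}.
$$
This proves the claim unless $m^2\Lambda<M$ and $m^2\Lambda\le\gamma\sqrt{L\Lambda}$, where $\gamma$ is a small absolute constant to be fixed.

In that case $\eta_0=\Lambda$, and we take $\eta=\min\{\Lambda,\gamma^2M^2/L\}$. By (21),
$$
\varepsilon(\|Pv\|,\|v\|)\le C\max\big\{\sqrt{L\eta}/M,\ m^2\sqrt{\eta/L}\big\}\le C\gamma .
$$
Fix $\gamma$ so that $C\gamma\le1/12$. Theorem 2 then yields $\rho^\circ\ge c\min\{\sqrt{L\Lambda},M\}\ge c\Phi$. ∎

*Remark 6.* For fixed $L$ and $M$, the best bound $\inf_Z\rho^\circ$ tends to zero exactly when $m/n\to0$ and $m^2\delta\to0$. The rank condition of [1] permits $m=n$. With that choice, no estimator improves on the zero estimate by more than a constant factor in the worst case.

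## VI. Conclusion

For self-adjoint parabolic DPSs with a globally Lipschitz nonlinearity and sufficiently resolving sensors, the smallest ultimate bound on the slow source error is $2\sqrt{LN}$, up to a factor that tends to one with the resolution index. An explicit inverse S-T model attains this accuracy with an exponentially decaying transient. On an interval, the result yields an asymptotically optimal sensor placement, and for the heat rod it yields the optimal order for all parameters. The exact constant at coarse resolution, and nonlinearities that involve spatial derivatives, are not covered here.

## Appendix

**Proof of Lemma 1.** The result is that of [12]; we include a short proof. Let $(\Pi,r)$ be $(P,N)$ or $(I,R)$.

First let $\delta>0$, and put $q_1(v)=\|\mathcal Av\|^2/M^2$ and $q_2(v)=|\mathcal Cv|^2/\delta^2$. By homogeneity, $\|\Pi v\|^2\le r^2\max\{q_1(v),q_2(v)\}$. So the joint range of the two quadratic forms $r^2q_i(v)-\|\Pi v\|^2$ misses the open negative quadrant.

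By Dines's theorem [16], the joint range of two real quadratic forms is a convex cone. This holds in any dimension, by restriction to planes. Separating the cone from the quadrant gives $\alpha\in[0,1]$ such that $\|\Pi v\|\le r\|Gv\|$, where
$$
Gv=\big(\sqrt\alpha\,\mathcal Av/M,\ \sqrt{1-\alpha}\,\mathcal Cv/\delta\big)\in\mathcal H\oplus\mathbb R^n .
$$
Define $\Theta(Gv)=\Pi v$. Extend $\Theta$ by continuity, and by zero on the orthogonal complement of the range of $G$. Then $\|\Theta\|\le r$. The gain $y\mapsto\Theta(0,\sqrt{1-\alpha}\,y/\delta)$ has error
$$
\Theta\big(\sqrt\alpha\,\mathcal Av/M,\ -\sqrt{1-\alpha}\,\nu/\delta\big),
$$
whose norm is at most $r\max\{1,\|\mathcal Av\|/M\}$.

If $\delta=0$, then $\|\Pi v\|\le(r/M)\|\mathcal Av\|$ on $\ker\mathcal C$. The same extension gives $\Theta$ with $\|\Theta\|\le r/M$ such that $\Pi-\Theta\mathcal A$ vanishes on $\ker\mathcal C$. This operator therefore factors through $\mathcal C$, and the factor is the required gain. ∎

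**Proof of Lemma 2.** With $B=\beta-\mathcal A$, write (8) as $\dot{\hat x}+B\hat x=\Psi(\hat x)$, where
$$
\Psi(\hat x)=\beta(I-S\mathcal C)\hat x+g(\hat x)+\hat f_s+b+\beta Sy .
$$
Fix $t_1>0$ and let $\|w\|_\varkappa=\|\exp(-\varkappa t)w\|_{L^2(0,t_1;\mathcal H)}$. For a strong solution $w$ with $w(0)=0$, pairing the equation for $\exp(-\varkappa t)w$ with $(B+\varkappa)\exp(-\varkappa t)w$ gives
$$
\|(B+\varkappa)w\|_\varkappa\le\|\dot w+Bw\|_\varkappa .
$$
Scaling $v$ in (6), with $\nu=0$, gives $\beta\|(I-S\mathcal C)v\|\le\theta\|\mathcal Av\|$. The term $\hat f_s$ is a sum of causal convolutions with bounded kernels, cut off for $t<T$. They act on quantities that are Lipschitz in the graph norm of $\hat x$. Consequently
$$
\|\Psi(w)-\Psi(w')\|_\varkappa\le\big(\theta+O(1/\varkappa)\big)\|(B+\varkappa)(w-w')\|_\varkappa .
$$
For large $\varkappa$, the associated solution map is a contraction on $L^2(0,t_1;\mathcal D(\mathcal A))$. Since $t_1$ is arbitrary, existence, uniqueness and causality follow. ∎
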